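# A Noncommutative Theory for Compositional Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional generalization (CG) asks a learner to handle unseen combinations of familiar concepts. Fu et al. single out the problems with an independent rule mechanism (IRM), where transformations belonging to different concepts commute. Their solvability theorem assumes that each observed transformation can be split into its per-concept factors. We ask what the training support determines when this splitting is not supplied and transformations within one concept need not commute. For $k$ concepts with $n$ values each, we obtain three answers. 1) A support determines every IRM exactly when its one-hot vectors span all combinations over the integers, which takes at least $k(n-1)+1$ combinations. 2) Below this size, a pairwise connected support identifies a given IRM exactly when the observed rules have no common symmetry. For a class that includes generic affine mechanisms, $n+\lceil\log_n k\rceil$ combinations suffice. 3) Integer linear algebra decides which individual combinations are determined for three concepts, but not for four. With more concepts, this question encodes homotopy groups of spheres.

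## 1 Introduction

A training set covers few of the possible combinations of concepts, so CG depends on a rule that connects seen combinations to unseen ones. Fu et al. [1] model this rule by bijections between the distributions of different combinations. They say that a problem has an IRM if the rule is a product of commuting factors, one per concept. They state that such a problem is solvable if every concept value is observed and the factors can be recovered from the observed distributions [1, Assumption 6.3 and Theorem 6.7].

The second hypothesis contains most of the difficulty. When several concepts change together, the data show the total change, and they do not say which part belongs to which concept. For translations, separating the parts is a linear system. The IRM is much broader, because it requires commutation only *between* concepts. Two rotations of the same object need not commute.

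This leads to our question: *what does the IRM itself determine, if the learner sees only total rules?* The findings are:

**1) Free Lunch Theorem.** We characterize the supports that determine every IRM. On these supports, each unseen rule is a product of observed rules and their inverses, and the same formula works for every task.

**2) Identification from Few Combinations.** For a particular task, noncommutativity helps. We give an exact criterion on pairwise connected supports, and another for rigid mechanisms on arbitrary supports. With fifteen concepts of five values each, six combinations identify any rigid mechanism. Translations need 61.

**3) Single Combinations.** For a single target, noncommutativity can hurt, starting at exactly four concepts. We give seven combinations from which every additive model predicts an eighth, while the IRM determines nothing new. We then connect this failure to homotopy theory.

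## 2 Motivation and Related Works

Earlier support conditions can be grouped by what they assume about the task.

**Additive models** express a predictor, energy or embedding as a sum over concepts [2, 5, 6]. The closest result is that of Mahajan et al. [5]. They show that additive energy models extrapolate exactly to the *discrete affine hull* of the support, which consists of the combinations whose one-hot vectors are real affine combinations of the observed ones. Reaching all combinations therefore requires at least $k(n-1)+1$ of them.

**Architectural models** prescribe how components are combined. Wiedemer et al. [3] assume a known composition function. Schug et al. [4] study hypernetworks with a connected support.

The IRM prescribes neither a sum nor an architecture. Its product structure also appears in the group-theoretic definition of disentanglement [7]. **Our aim is to find the support conditions that follow from commutation alone.** The mathematical sources of our tools are discussed in Appendix A.

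## 3 Problem Definition

### 3.1 Preliminary

**Notations.** There are $k\ge2$ concepts. Concept $i$ takes values in a finite set $A_i$ of size $n_i\ge2$, and $E=A_1\times\dots\times A_k$. The support $S\subseteq E$ contains a base combination $o$. We write $\sigma(e)$ for the concatenated one-hot vector of $e\in E$.

**Integer hull.** Let
$$\operatorname{aff}(S)=\{e\in E:\sigma(e)\in\mathbb Z\sigma(S)\},\qquad D_S=\mathbb Z\sigma(E)/\mathbb Z\sigma(S),$$
where $\mathbb Z\sigma(\cdot)$ denotes the integer span. The lattice $\mathbb Z\sigma(E)$ has rank $1+\sum_i(n_i-1)$.

**Support conditions.** Let $\Gamma_{ij}$ be the bipartite multigraph on $A_i\sqcup A_j$ with an edge $s_is_j$ for each $s\in S$. We say that $S$

- has *C-support* [1] if every value of every concept occurs in it;
- is *pairwise connected* if $\Gamma_{ij}$ is connected for all $i\ne j$;
- has a *shortcut* if, for some $i\ne j$, the value $s_i$ is a function of $s_j$ on $S$.

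### 3.2 Independent Rule Mechanism

**Definition 3.1 (Mechanism).** A *rule class* is a group $G$ of measurable bijections of the data space $\mathcal Z$. A *mechanism* in $G$ is a family $g_{i,a}\in G$, for $a\in A_i$, such that $g_{i,o_i}=1$ and $g_{i,a}g_{j,b}=g_{j,b}g_{i,a}$ whenever $i\ne j$. Given a base distribution $\mathbb P_o$, its total rules and distributions are
$$T_e=g_{1,e_1}\cdots g_{k,e_k},\qquad \mathbb P_e=(T_e)_*\mathbb P_o .$$

*Remark 3.2.* When the $\mathbb P_e$ have disjoint supports, this is a CG problem with IRM in the sense of [1], with factors $T_{a\to a'}=g_{i,a'}g_{i,a}^{-1}$. We take the factors to be defined on all of $\mathcal Z$ and to compose consistently. Every group is a rule class, acting on itself by left multiplication.

**Assumption 3.3 (Total rules).** The learner knows $G$, $\mathbb P_o$, and $T_s$ for each $s\in S$.

*Remark 3.4.* If only the identity of $G$ preserves $\mathbb P_o$, then $T_s$ is determined by the training distributions. This holds for affine rules and a base distribution without affine symmetry. Otherwise the assumption corresponds to paired data $(z,T_sz)$.

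**Definition 3.5 (Identification and closure).** The support $S$ *identifies* a mechanism in $G$ if no other mechanism in $G$ has the same total rules on $S$. The *closure* $\operatorname{cl}(S)$ is the set of $e$ such that, in every rule class, any two mechanisms that agree on $S$ have the same $T_e$.

## 4 Free Lunch Theorem

We first look for a solution that uses no information about the task beyond the IRM. Let $F_i$ be the free group on $A_i\setminus\{o_i\}$, with the convention $o_i=1$. Put
$$\Pi=F_1\times\dots\times F_k,\qquad x_e=(e_1,\dots,e_k)\in\Pi,\qquad H_S=\langle x_s:s\in S\rangle .$$

**Proposition 4.1.** *We have $e\in\operatorname{cl}(S)$ if and only if $x_e\in H_S$. In particular, $\operatorname{cl}(S)\subseteq\operatorname{aff}(S)$. Moreover, there are two CG problems with IRM that have the same distributions and total rules on $S$, and mutually singular distributions at every $e\notin\operatorname{cl}(S)$.*

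**Theorem 4.2.** *We have $\operatorname{cl}(S)=E$ if and only if $\operatorname{aff}(S)=E$, that is, $D_S=0$. The least size of such a support is $1+\sum_i(n_i-1)$.*

**Proof Sketch.** The full proofs are in Appendix B.

**Step 1:** If $D_S=0$, then $S$ is pairwise connected. Paths in $\Gamma_{ij}$ give products that cancel concept $j$ and act as desired on concept $i$.

**Step 2:** Nested commutators of these products cancel all concepts but one.

**Step 3:** What remains is a nilpotent group, where generation can be checked after abelianizing.

**Interpretation.** Inside the closure, $T_e$ is a word in the observed rules, and the word depends only on $S$ and $e$. The learner can therefore reconstruct $\mathbb P_e$ and train on it. Outside the closure, every estimate of $\mathbb P_e$ has total variation error at least $1/2$ on one of two tasks.

**Compared with prior works.** The real span used in [5] is not enough here. The support $\{000,011,101,110\}$ spans over $\mathbb R$, but has $D_S=\mathbb Z/2$. Theorem 4.2 shows that passing from $\mathbb R$ to $\mathbb Z$ is the only correction needed to determine all of $E$ in every rule class.

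## 5 Identification from Few Combinations

Theorem 4.2 concerns the worst task. We now fix a task and ask when it is identified among *all* mechanisms in the rule class. The proofs are in Appendix C.

### 5.1 Connected supports

Let $C_S$ be the group of elements of $G$ that commute with $T_s$ for every $s\in S$. These are the symmetries of the observed rules.

**Theorem 5.1.** *A pairwise connected support $S$ identifies a mechanism if and only if both of the following hold:*

*(a) every element of $C_S$ commutes with every $g_{i,a}$;*

*(b) every homomorphism $D_S\to C_S$ is trivial.*

*In particular, $C_S=1$ is sufficient. If $|S|\le\sum_i(n_i-1)$, it is also necessary.*

**Proof Sketch.** Two mechanisms that agree on $S$ agree on a subgroup of $\Pi$. If this subgroup is proper, nilpotency makes its normalizer strictly larger. On the normalizer, the discrepancy between the mechanisms is a symmetry of the observed rules.

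The condition $C_S=1$ depends only on the training data. It holds in very simple models.

**Corollary 5.2.** *Let $G$ be the affine group of $\mathbb R^k$, and let every $n_i=n\ge3$. Suppose that, in a basis unknown to the learner, concept $i$ acts by $z_i\mapsto\lambda_{i,a}z_i+\mu_{i,a}$. For almost all parameters, every pairwise connected support identifies the mechanism. In particular, $o$ together with $\lceil 2n\ln(2k^2n/\delta)\rceil$ independent uniform combinations suffices with probability at least $1-\delta$.*

Thus adding generic scalings to translations reduces the dependence on $k$ from linear to logarithmic.

### 5.2 Rigid mechanisms

Stronger noncommutativity removes the need for connectedness. Let $L_i=\langle g_{i,a}:a\in A_i\rangle$.

**Definition 5.3 (Rigid).** A mechanism is *rigid* if each map $a\mapsto g_{i,a}$ is injective and, for every choice of nontrivial normal subgroups $M_i\trianglelefteq L_i$, only the identity of $G$ commutes with all of $M_1,\dots,M_k$.

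**Proposition 5.4.** *The following mechanisms are rigid.*

1. *$G$ is the affine group of $\mathbb R^d=V_1\oplus\dots\oplus V_k$, with $\dim V_i\ge2$ and $n_i\ge3$. Concept $i$ acts on $V_i$ by affine maps. The claim holds for almost every choice of these maps.*
2. *$G$ consists of all bijections of a finite set $\Omega_1\times\dots\times\Omega_k$, with $|\Omega_i|\ge5$. Concept $i$ acts on $\Omega_i$ by distinct permutations that generate at least the alternating group.*

In both cases the decomposition of the data space is unknown to the learner.

**Theorem 5.5.** *A support identifies a rigid mechanism if and only if it has C-support and no shortcut. If every $n_i=n$, the least size of an identifying support is*
$$\min\Big\{m:\Big\{{m\atop n}\Big\}\ge k\Big\}\ \le\ n+\lceil\log_nk\rceil ,$$
*where the Stirling number $\{{m\atop n}\}$ counts partitions of $m$ objects into $n$ nonempty blocks.*

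*Example 5.6.* Take six combinations and one concept for each of their fifteen pairs. In that concept, the pair shares a value and the other four combinations each have their own. These six combinations identify all $5^{15}$ rules of any rigid mechanism.

**Compared with prior works.** For rigid mechanisms, Theorem 5.5 *derives* the recovery of factors that [1] assumes. Ahuja et al. [8] show that an encoder is identified up to the symmetries of known latent mechanisms. Theorem 5.1 has a similar form, but its unknowns are the factors of the mechanisms, and its conclusion depends on the support.

## 6 Single Combinations

We return to arbitrary tasks and consider supports that determine only part of $E$. Theorem 4.2 suggests that $\operatorname{cl}(S)=\operatorname{aff}(S)$ always holds. The proofs for this section are in Appendix D.

### 6.1 Three concepts and four

**Theorem 6.1.** *If $k\le3$, then $\operatorname{cl}(S)=\operatorname{aff}(S)$ for every $S$. For $k=4$ and every $t\ge1$, there is a support with $4^t$ values per concept such that*
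$$|S|=7^t,\qquad \operatorname{cl}(S)=S,\qquad|\operatorname{aff}(S)|\ge8^t .$$

*Example 6.2.* For $t=1$, the support is
$$S=\{0000,\ 1111,\ 2222,\ 3333,\ 0123,\ 1032,\ 2301\}.$$
In every abelian rule class,
$$T_{3210}=T_{0000}T_{1111}T_{2222}T_{3333}\,T_{0123}^{-1}T_{1032}^{-1}T_{2301}^{-1}.$$
Yet two CG problems with IRM on a finite data space agree on $S$ and differ at $3210$.

**Proof Sketch.** For three concepts, we match two of them exactly and repair the third with commutators. For the example, we view a candidate word as a lattice path. Correctness in all four concepts would force three signed areas of the path, each half an odd integer, to sum to zero.

### 6.2 The source of the obstruction

For finite or matrix rules, including affine rules, every failure already occurs in a group of prime power order.

**Theorem 6.3.** *Suppose two mechanisms in a finite group, or in a matrix group over a field, agree on $S$ and differ at $e$. Then the same happens in a finite $p$-group, for some prime $p$.*

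The next result shows how much the closure can encode. We write $\Sigma$ for suspension.

**Theorem 6.4.** *Let $Y$ be a connected finite simplicial complex and let $\alpha\in\pi_m(Y)$, with $m\ge1$. There are a support $S$ with $m+2$ concepts and a combination $e$ such that*
$$e\in\operatorname{aff}(S)\iff\alpha\text{ vanishes in }H_m(Y;\mathbb Z),$$
$$e\in\operatorname{cl}(S)\iff\Sigma\alpha=0\text{ in }\pi_{m+1}(\Sigma Y).$$

*Example 6.5.* The Hopf map $\nu:S^7\to S^4$ vanishes in homology, and its suspension generates $\pi_8(S^5)\cong\mathbb Z/24$ [18]. For each integer $q$, the class $q\nu$ gives a problem with nine concepts. Its target always lies in the integer hull, and lies in the closure exactly when $24$ divides $q$.

**Compared with prior works.** Integer relaxations are known to fail for constraint satisfaction over certain nonabelian groups [10], including the dihedral group of order eight [11]. Those results concern satisfiability over a fixed group. Here we compare the two closures over all groups and locate the number of concepts at which they separate.

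## 7 Conclusion

The splitting of a rule into factors does not have to be assumed. For all tasks at once, it is determined exactly when the support spans over the integers (Theorem 4.2). For tasks without symmetry, far smaller supports determine it (Theorems 5.1 and 5.5). For an individual target, the additive answer is correct up to three concepts (Theorem 6.1), and beyond that the answer can depend on homotopy classes (Theorem 6.4).

## 8 Limitation

The results assume exact total rules and give no finite-sample rates. The necessity statements in Section 5 concern mechanisms: the rivals constructed there need not keep the unseen distributions disjoint. Finally, we do not know whether membership in $\operatorname{cl}(S)$ is decidable for arbitrary supports with four or more concepts.

## References

[1] J. Fu, Z. Zhang, Y. Lu, N. Zheng. A general theory for compositional generalization. arXiv:2405.11743, 2024.

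[2] K. Dong, T. Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. ICLR, 2023.

[3] T. Wiedemer, P. Mayilvahanan, M. Bethge, W. Brendel. Compositional generalization from first principles. NeurIPS, 2023.

[4] S. Schug et al. Discovering modular solutions that generalize compositionally. ICLR, 2024.

[5] D. Mahajan, M. Pezeshki, C. Arnal, I. Mitliagkas, K. Ahuja, P. Vincent. Compositional risk minimization. ICML, 2025.

[6] A. Uselis, A. Dittadi, S. J. Oh. Compositional generalization requires linear, orthogonal representations in vision embedding models. ICML, 2026.

[7] I. Higgins et al. Towards a definition of disentangled representations. arXiv:1812.02230, 2018.

[8] K. Ahuja, J. Hartford, Y. Bengio. Properties from mechanisms: an equivariance perspective on identifiable representation learning. ICLR, 2022.

[9] M. R. Bridson, C. F. Miller III. Structure and finiteness properties of subdirect products of groups. Proc. London Math. Soc. 98, 2009.

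[10] M. Lichter, B. Pago. Limitations of affine integer relaxations for solving constraint satisfaction problems. arXiv:2407.09097.

[11] D. Zhuk. Singleton algorithms for the constraint satisfaction problem. arXiv:2509.18434.

[12] J. Milnor. On the construction FK. In J. F. Adams, *Algebraic Topology: A Student's Guide*, 1972.

[13] P. Goerss, J. Jardine. *Simplicial Homotopy Theory*. Birkhäuser, 1999.

[14] J. Wu. Combinatorial descriptions of homotopy groups of certain spaces. Math. Proc. Cambridge Philos. Soc. 130, 2001.

[15] A. Hyttinen, F. Eberhardt, P. Hoyer. Experiment selection for causal discovery. JMLR 14, 2013.

[16] K. Kearnes. Tame congruence theory is a localization theory. Lecture notes, 2001.

[17] A. I. Mal'cev. On isomorphic matrix representations of infinite groups. Mat. Sbornik 8, 1940.

[18] H. Toda. *Composition Methods in Homotopy Groups of Spheres*. Princeton, 1962.

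## A Other related work

**Subdirect products.** The nested commutator argument in Lemma B.2 is due to Bridson and Miller [9]. The proof of Theorem 6.3 is in the spirit of localization to Sylow subgroups in tame congruence theory [16].

**Homotopy and free groups.** Theorem 6.4 applies Milnor's construction [12]. Wu [14] used that construction to describe homotopy groups through intersections of normal subgroups. The eight combinations in Example 6.2 come from the standard decomposition of $\mathbb{RP}^3$ into eight tetrahedra, the antipodal quotient of the boundary of the cross-polytope.

**Experimental design.** The logarithmic size in Theorem 5.5 is analogous to that of separating systems in causal discovery [15].

## B Free Lunch Theorem

### B.1 Preliminary: definitions and useful lemmas

Mechanisms in $G$ are exactly homomorphisms $\rho:\Pi\to G$, with $T_e=\rho(x_e)$. Deleting the coordinates $o_i$ identifies $\mathbb Z\sigma(E)/\mathbb Z\sigma(o)$ with $\Pi^{\rm ab}$. Hence $D_S$ is $\Pi^{\rm ab}$ modulo the image of $H_S$, and $e\in\operatorname{aff}(S)$ exactly when $x_e$ vanishes in $D_S$.

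The closure does not depend on the base $o\in S$. Indeed, changing the base to $o'\in S$ replaces $g_{i,a}$ by $g_{i,a}g_{i,o'_i}^{-1}$ and $T_e$ by $T_eT_{o'}^{-1}$.

Let $\Phi$ be the free group on $S\setminus\{o\}$, with $o=1$. Define $\varphi_i:\Phi\to F_i$ by $s\mapsto s_i$, so that $H_S$ is the image of $(\varphi_1,\dots,\varphi_k)$. The kernel $N_i$ of $\varphi_i$ is normally generated by the elements $st^{-1}$ with $s_i=t_i$. Put
$$R_{ij}=\varphi_i(N_j),\qquad K_i=H_S\cap F_i .$$
We write $\gamma_1=\Pi$ and $\gamma_{r+1}=[\gamma_r,\Pi]$. The $i$-th *marginal* of $c\in\mathbb Z^S$ is the function $a\mapsto\sum_{s:s_i=a}c_s$ on $A_i$.

**Lemma B.1.** *Let $i\ne j$, $a\in A_i$ and $b\in A_j$.*

1. *If $a$ and $b$ are joined in $\Gamma_{ij}$, some word $w$ has $\varphi_i(w)=a$ and $\varphi_j(w)=b$.*
2. *If $c\in\mathbb Z^S$ has marginals $\mathbf 1_a$ and $\mathbf 1_b$, then $a$ and $b$ are joined, and $w$ can be chosen with exponent sums $c$.*

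*Proof.* Let $s^1,\dots,s^{2l+1}$ be the edges of a path from $a$ to $b$, and take $w=s^1(s^2)^{-1}s^3\cdots s^{2l+1}$. Under $\varphi_i$, all letters after the first cancel in pairs. Under $\varphi_j$, all letters before the last do.

For (2), the sum of $c$ over the edges in the component of $a$ is $1$, so that component contains $b$. Subtracting the exponent vector of $w$ from $c$ leaves zero marginals. The difference is thus an integer circulation, and so a sum of cycles with alternating signs. The alternating word of a cycle lies in $N_i\cap N_j$ by the same cancellation. Multiply $w$ by these words. ∎

**Lemma B.2.**

1. *If $S$ has C-support, then $R_{ij}$ and $K_i$ are normal in $F_i$, and $K_i$ contains the iterated commutator of the $k-1$ subgroups $R_{ij}$, $j\ne i$.*
2. *If $S$ is pairwise connected, then $H_S\supseteq\gamma_{k-1}$. If also $|D_S|=d<\infty$, then $[\Pi:H_S]$ divides a power of $d$.*

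*Proof.* (1) Normality holds because $\Phi$ and $H_S$ map onto $F_i$. The iterated commutator of the $N_j$, $j\ne i$, lies in each of them. Its image in $\Pi$ is therefore trivial outside coordinate $i$, where it is the stated commutator.

(2) Lemma B.1 with $b=o_j$ gives $R_{ij}=F_i$, so (1) gives $H_S\supseteq\gamma_{k-1}$. The image of $H_S$ in $\Pi^{\rm ab}$ contains $d\,\Pi^{\rm ab}$. Commutators of weight $r$ are multilinear modulo $\gamma_{r+1}$. So the image of $H_S\cap\gamma_r$ in the finitely generated abelian group $\gamma_r/\gamma_{r+1}$ contains all $d^r$-th multiples, and its index divides a power of $d$. The product of these indices over $r<k-1$ is $[\Pi:H_S]$. ∎

**Lemma B.3.** *For groups $H\le Q$, there are a group $G$ and two injective homomorphisms $Q\to G$ that agree exactly on $H$. If $Q$ is a finite $p$-group, then $G$ can be chosen to be one too.*

*Proof.* Take $G=\mathbb F_p[Q/H]\rtimes Q$, and let $v$ be the basis vector of the coset $H$. The maps $x\mapsto x$ and $x\mapsto vxv^{-1}$ agree exactly when $x$ fixes that coset. ∎

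### B.2 Proof of Proposition 4.1

Homomorphisms that agree on the $x_s$ agree on $H_S$. Conversely, apply Lemma B.3 to $H_S\le\Pi$. This gives two mechanisms that agree at $e$ exactly when $x_e\in H_S$. Let $G$ act on $\mathcal Z=G$, with $\mathbb P_o$ the point mass at $1$. Then $\mathbb P_e$ is the point mass at $T_e$. Within each problem these points are distinct, by injectivity. The inclusion in $\operatorname{aff}(S)$ follows by abelianizing. ∎

### B.3 Proof of Theorem 4.2

If $\operatorname{cl}(S)=E$, then $\operatorname{aff}(S)=E$ by Proposition 4.1. Conversely, if $\operatorname{aff}(S)=E$, then $S$ is pairwise connected by Lemma B.1(2). Lemma B.2(2) with $d=1$ gives $H_S=\Pi$.

The lower bound on $|S|$ is the rank of $\mathbb Z\sigma(E)$. It is attained by $o$ together with the combinations that differ from $o$ in one concept. ∎

## C Identification from Few Combinations

**Lemma C.1.** *If $\rho,\rho':\Pi\to G$ agree on a subgroup $J$, and $x$ normalizes $J$, then $\rho(x)^{-1}\rho'(x)$ commutes with $\rho(J)$.*

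*Proof.* For $y\in J$, we have $\rho(x)\rho(y)\rho(x)^{-1}=\rho'(xyx^{-1})=\rho'(x)\rho(y)\rho'(x)^{-1}$. ∎

### C.1 Proof of Theorem 5.1

**Necessity.** If (a) fails, conjugating $\rho$ by a suitable element of $C_S$ gives another mechanism that agrees on $S$. If (a) holds and $\chi:D_S\to C_S$ is nontrivial, then $x\mapsto\rho(x)\chi(\bar x)$ is such a mechanism, where $\bar x$ is the image of $x$ in $D_S$.

**Sufficiency.** Assume (a), and let $\rho'\ne\rho$ agree with $\rho$ on $S$. We show that (b) fails.

The subgroup $J=\{x:\rho(x)=\rho'(x)\}$ is proper and contains $H_S\supseteq\gamma_{k-1}$. A proper subgroup of the nilpotent group $\Pi/\gamma_{k-1}$ is properly contained in its normalizer. Hence the normalizer $J^+$ of $J$ is strictly larger than $J$.

By Lemma C.1, the map $\Delta(x)=\rho(x)^{-1}\rho'(x)$ sends $J^+$ into $C_S$. By (a),
$$\Delta(xy)=\rho(y)^{-1}\Delta(x)\rho'(y)=\Delta(x)\Delta(y).$$
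Its kernel is $J$, so $C_S$ contains a copy of the nontrivial group $J^+/J$.

If $D_S$ is infinite, it maps onto $\mathbb Z$, and hence nontrivially to $C_S$. If $D_S$ has finite order $d$, then $|J^+/J|$ divides a power of $d$ by Lemma B.2. So $C_S$ has an element of prime order $p\mid d$, and $D_S$ maps onto $\mathbb Z/p$. In both cases (b) fails.

Finally, if $|S|\le\sum_i(n_i-1)$, then $D_S$ is infinite, so (b) forces $C_S=1$. ∎

### C.2 Proof of Corollary 5.2

For almost all parameters, the $\lambda_{i,a}$ with $a\ne o_i$ are distinct and differ from $1$, and the fixed points $\mu_{i,a}/(1-\lambda_{i,a})$ are distinct.

Let $z\mapsto Mz+v$ belong to $C_S$. For each $i$, some observed rule has its $i$-th scaling different from all its other scalings. Hence $M$ is diagonal. The $i$-th coordinate map then commutes with every $g_{i,a}$, so it fixes at least two points and is the identity. Thus $C_S=1$, and Theorem 5.1 applies.

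If $\Gamma_{ij}$ is disconnected, some set of $t$ vertices, with $1\le t\le n$, has no edge leaving it. If the set has $a$ vertices on one side and $b$ on the other, a uniform edge leaves it with probability $(tn-2ab)/n^2\ge t/(2n)$. With $m\ge2n\ln(2k^2n/\delta)$ edges, the probability of disconnection is at most
$$\sum_{t\ge1}\big(2ne^{-m/(2n)}\big)^t\le2\delta/k^2 .$$
A union bound over pairs of concepts finishes the proof. ∎

### C.3 Proof of Proposition 5.4

(1) Since $GL_2(\mathbb R)$ contains free groups of every finite rank, each nontrivial relation among the generators holds only on a null set. So, almost everywhere, $L_i$ is free of rank $n_i-1\ge2$.

Next we show that $L_i$ is almost always Zariski dense in the affine group of $V_i\otimes\mathbb C$. Let $g,h$ be two of its generators. For almost every $g$, the eigenvalues of the linear part are multiplicatively independent. In suitable affine coordinates, $g$ then generates a Zariski dense subgroup of the diagonal torus.

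The Lie algebra of the closure of $L_i$ is stable under this torus and contains $hE_{11}h^{-1}$, where $E_{11}$ is the first diagonal matrix unit. For almost every $h$, all linear and translation entries of this element are nonzero. The off-diagonal and translation entries have distinct nonzero torus weights. So the Lie algebra contains each of these directions, which proves density.

A nontrivial normal subgroup $M_i$ of the free group $L_i$ is nonabelian, so it contains a non-translation. Its Zariski closure is normal in the complex affine group. Taking a commutator with a translation and then conjugating shows that this closure contains all translations. The common fixed space of its linear parts is proper and invariant under all invertible linear maps, so it is zero.

An affine map of $\mathbb R^d$ that commutes with every $M_i$ therefore commutes with all translations, and so is a translation. Its vector is fixed by the linear parts of all the $M_i$, so it is zero.

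(2) Each $M_i$ contains $\operatorname{Alt}(\Omega_i)$. A bijection commuting with $\prod_i\operatorname{Alt}(\Omega_i)$ sends each point $z$ to a point fixed by the stabilizer of $z$. The only such point is $z$. ∎

### C.4 Proof of Theorem 5.5

**Sufficiency.** Nontrivial normal subgroups $M,M'$ of $L_i$ satisfy $[M,M']\ne1$. Otherwise $M'$ would commute with $M$ and with every $L_j$, $j\ne i$, contradicting rigidity.

Fix $i\ne j$. Since there is no shortcut, some $s,t\in S$ have $s_j=t_j$ and $s_i\ne t_i$. The normal subgroup $\rho(R_{ij})$ of $L_i$ then contains $g_{i,s_i}g_{i,t_i}^{-1}\ne1$. By Lemma B.2(1) and the previous paragraph, $\rho(K_i)$ is a nontrivial normal subgroup of $L_i$.

Any $\rho'$ that agrees with $\rho$ on $S$ agrees with it on the normal subgroup $K_1\times\dots\times K_k$ of $\Pi$. Lemma C.1 and rigidity give $\rho'=\rho$.

**Necessity.** If a value $a$ of concept $i$ is unseen, replace $g_{i,a}$ by $1$. If $s_i=\psi(s_j)$ on $S$, replace each $g_{j,b}$ by $g_{j,b}g_{i,\psi(b)}$ and each $g_{i,a}$ by $1$. Either change gives a different mechanism with the same rules on $S$.

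**Size.** If $S$ has C-support and size $m$, each concept partitions it into $n$ blocks. There is no shortcut exactly when these $k$ partitions are distinct, so $\{{m\atop n}\}\ge k$ is necessary. Conversely, labeling the blocks of $k$ distinct partitions of $m$ objects gives an identifying support of size at most $m$. The labels can be chosen so that it contains $o$. Finally, $\{{m\atop n}\}\ge n^{m-n}$, by placing the first $n$ objects in different blocks and the rest arbitrarily. ∎

## D Single Combinations

### D.1 Proof of Theorem 6.1

**1) Two and three concepts.** The case $k=2$ is Lemma B.1. Let $k=3$ and $\sigma(e)=\sum_sc_s\sigma(s)$ with $c\in\mathbb Z^S$.

Join two members of $S$ when they share a concept value. By Lemma B.1, the values $e_1,e_2,e_3$ occur in one component. Other components share no value with it, so restricting $c$ to this component preserves its marginals. We may therefore replace $S$ by this component, choose $o$ in it, and delete the unused values. Then $N_1N_2N_3=\Phi$.

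Write $R_1=R_{31}$ and $R_2=R_{32}$, so that $R_1R_2=F_3$. Each quotient $F_3/R_j\cong\Phi/N_jN_3$ is free, because it is obtained from $\Phi$ by identifying letters with one another or with $1$.

By Lemma B.1, choose $w$ with exponent sums $c$, $\varphi_1(w)=e_1$ and $\varphi_2(w)=e_2$. The third marginal of $c$ shows that
$$u=\varphi_3(w)^{-1}e_3\in[F_3,F_3].$$
The lemma also gives $w'$ with $\varphi_1(w')=e_1$ and $\varphi_3(w')=e_3$. Hence $u=\varphi_3(w^{-1}w')\in R_1$, and symmetrically $u\in R_2$.

We claim that $u\in[R_1,R_2]$. In $\bar F=F_3/[R_1,R_2]$, the images $\bar R_1,\bar R_2$ commute and generate, so $Z=\bar R_1\cap\bar R_2$ is central. The quotient $\bar R_1/Z\cong F_3/R_2$ is free, so $\bar R_1=Z\times Y_1$ for some subgroup $Y_1$. Likewise $\bar R_2=Z\times Y_2$. Thus $\bar F=Z\times Y_1\times Y_2$, and $Z\cap[\bar F,\bar F]=1$. This proves the claim.

So $u=\varphi_3(v)$ for some $v\in[N_1,N_2]\subseteq N_1\cap N_2$. The word $wv$ maps to $x_e$, and $e\in\operatorname{cl}(S)$.

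**2) Seven combinations.** Index both concepts and values by $\{0,1,2,3\}$, with $\oplus$ denoting bitwise addition. Let $u_a=(a,a,a,a)$ and $v_b=(b\oplus i)_i$. The support of Example 6.2 consists of these eight combinations except $v_3$. Take $o=u_0$. Value $a$ of concept $i$ occurs in exactly two of the eight, namely $u_a$ and $v_{a\oplus i}$. Hence $\sum_a\sigma(u_a)=\sum_b\sigma(v_b)$, and $v_3\in\operatorname{aff}(S)$.

The hull contains nothing else. Each component of $\Gamma_{ij}$ has its values in one coset of $\{0,i\oplus j\}$. By Lemma B.1, every $y\in\operatorname{aff}(S)$ thus satisfies $y_i\oplus y_j\in\{0,i\oplus j\}$. For $i\ne0$, write $y_i=y_0\oplus\epsilon_ii$ with $\epsilon_i\in\{0,1\}$. The condition forces $\epsilon_1=\epsilon_2=\epsilon_3$, so $y$ is some $u_a$ or $v_b$.

It remains to exclude $v_3$ from the closure. For a finite alphabet $X$, let $Q(X)$ consist of pairs $(r,M)$, where $r\in(\mathbb Z/8)^X$ and $M$ is an antisymmetric matrix over $\mathbb Z/8$ with zero diagonal. It is a finite $2$-group under
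$$(r,M)(r',M')=(r+r',\ M+M'+rr'^{\top}-r'r^{\top}).$$
Evaluate words by sending a letter $s$ to $(\mathbf 1_s,0)$. The following facts hold for letters and their inverses, and are preserved by products:

- $M(s,t)\equiv r_sr_t\pmod 2$ for $s\ne t$.
- Merging letters adds the corresponding entries of $r$ and of $M$.

Map $F_i$ to $Q(A_i)$ by $a\mapsto ao_i^{-1}$. Suppose that the image of $x_{v_3}$ in $\prod_iQ(A_i)$ equals the image of a word $w\in\Phi$. Replace each letter $s$ of $w$ by $so^{-1}$, and append $ov_3^{-1}$. The result is a word $W$ in the eight letters whose image under $s\mapsto s_i$ is trivial in every $Q(A_i)$.

Let $(r,M)$ be the value of $W$ over the eight-letter alphabet. We have $r_{v_3}=-1$ and $r_{u_a}+r_{v_{a\oplus i}}=0$ for all $a,i$. So every entry of $r$ is odd, and hence so is every off-diagonal entry of $M$. For $a\ne b$ and every $i$, triviality in $Q(A_i)$ also gives
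$$M(u_a,u_b)+M(u_a,v_{b\oplus i})+M(v_{a\oplus i},u_b)+M(v_{a\oplus i},v_{b\oplus i})=0 .$$
Sum over $i$. The last terms cancel in the pairs $\{i,\ i\oplus a\oplus b\}$. With $f(a)=\sum_cM(u_a,v_c)$, we get
$$4M(u_a,u_b)+f(a)-f(b)=0 .$$
Adding the cases $(a,b)=(0,1),(1,2),(2,0)$ shows that four times an odd number vanishes modulo $8$, a contradiction.

Thus $\operatorname{cl}(S)=S$. The $x_e$ remain distinct in $\prod_iQ(A_i)$, so the construction of Appendix B.2, applied to this finite group, gives the two problems of Example 6.2.

**3) Powers.** Take $t$-tuples of combinations from $S$, with concept values in $\{0,1,2,3\}^t$. Tensor products of coefficient vectors show that the hull contains $(S\cup\{v_3\})^t$. Pulling mechanisms back along each of the $t$ projections shows that the closure is contained in $\operatorname{cl}(S)^t=S^t$. ∎

### D.2 Proof of Theorem 6.3

If some value $e_i$ is unseen, the group $\mathbb Z/2$ already gives a failure. Otherwise delete all unseen values, so that $S$ has C-support. Finitely generated matrix groups over a field are residually finite [17], so we may assume that the two mechanisms $\rho,\rho'$ take values in a finite group.

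Let $G_i$ be the image of $F_i$ under $(\rho,\rho')$, and let $H$ be the image of $H_S$ in $\prod_iG_i$. Both mechanisms factor through this product, so $H$ does not contain the image of $x_e$. Also, $H$ projects onto every $G_i$.

For $f=(f_{i,a})\in\prod_iG_i^{A_i}$ and $y\in E$, write $f(y)=(f_{i,y_i})_i$. Consider the finite groups
$$\mathcal P=\{f:f(s)\in H\text{ for all }s\in S\},\qquad B=\{f(e):f\in\mathcal P\}.$$
The group $\mathcal P$ contains $H$, as the families constant in $a$. It also contains the family of images of the generators. Hence $B\supsetneq H$.

Choose a prime $p$ dividing $[B:H]$, a Sylow $p$-subgroup $P$ of $H$, and a Sylow $p$-subgroup $\mathcal Q\supseteq P$ of $\mathcal P$. Surjections carry Sylow subgroups onto Sylow subgroups, which has two consequences.

First, the image of $\mathcal Q$ in $B$ is not contained in $H$. Pick $f\in\mathcal Q$ with $f(e)\notin H$. Second, the projection $P_i$ of $P$ is a Sylow subgroup of $G_i$. The projection of $\mathcal Q$ to coordinate $(i,a)$ is a $p$-group containing $P_i$, so it equals $P_i$. Thus $f_{i,a}\in P_i$ for all $a$.

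The elements $f_{i,a}f_{i,o_i}^{-1}$ define a homomorphism from $\Pi$ to the $p$-group $Q=\prod_iP_i$, with $x_y\mapsto f(y)f(o)^{-1}$. It sends $H_S$ into $H\cap Q$ and sends $x_e$ outside $H\cap Q$. Compose it with the two maps that Lemma B.3 gives for $H\cap Q\le Q$. ∎

### D.3 Proof of Theorem 6.4

We use three standard facts [12, 13]. For a pointed simplicial set $X$, let $FX$ be the simplicial group that in degree $q$ is free on $X_q$, with the base point $*$ set equal to $1$.

1. In a simplicial group, an $m$-simplex $y$ with trivial faces represents zero in $\pi_m$ exactly when some $(m+1)$-simplex $w$ has $d_0w=y$ and $d_iw=1$ for all $i\ge1$.
2. There is an isomorphism $\pi_m(FX)\cong\pi_{m+1}(\Sigma|X|)$ under which $X\to FX$ induces suspension.
3. There is an isomorphism $\pi_m((FX)^{\rm ab})\cong\tilde H_m(X;\mathbb Z)$ under which $X\to(FX)^{\rm ab}$ induces the Hurewicz map.

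We may assume that $Y$ has at least two vertices. Order them to view $Y$ as a simplicial set. Repeatedly filling horns embeds it in a Kan complex of the same homotopy type. There $\alpha$ is represented by an $m$-simplex $y$ all of whose faces are $*$. Only finitely many fillings are needed to produce $y$. They give a finite simplicial set $X\simeq Y$ that contains $y$.

Take concepts $i=0,\dots,m+1$, each with value set $X_m$, and put
$$S=\{(d_0z,\dots,d_{m+1}z):z\in X_{m+1}\},\qquad o=(*,\dots,*),\qquad e=(y,*,\dots,*).$$
Degenerate simplices are included. Then $F_i=(FX)_m$, and $H_S$ is the image of the homomorphism
$$(d_0,\dots,d_{m+1}):(FX)_{m+1}\to\Pi .$$
By Proposition 4.1 and fact 1, $e\in\operatorname{cl}(S)$ exactly when $y$ vanishes in $\pi_m(FX)$. By fact 2, this means $\Sigma\alpha=0$. The same argument after abelianizing, with fact 3, gives the statement about $\operatorname{aff}(S)$. ∎
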